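\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Um}{U_{\max}}

\title{A short proof of the regret bound for distributed learning in congested environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why do agents who see only their own noisy rewards settle on the best way to share congested resources? Boyarski, Leshem and Krishnamurthy showed that their Estimation, Negotiation, and Exploitation algorithm has regret $O(\log^{3+\delta}T)$. Their proof rests on a stochastic stability theorem and on a Chernoff bound for Markov chains. We replace both by a one-step calculation with an explicit potential function. The only outside results we use are the sub-Gaussian tail bound and Azuma's inequality. The proof also gives an explicit range for the perturbation parameter of the algorithm.

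keywords: Congestion games, payoff-based learning, regret, drift analysis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $N$ agents who repeatedly choose among $M\le N$ resources. A resource is divided equally among its users, different agents value it differently, and each agent observes only a noisy sample of its own utility. Boyarski, Leshem and Krishnamurthy \cite{BLK} introduced the Estimation, Negotiation, and Exploitation (ENE) algorithm for this problem. Their main theorem says that, for a suitable parameter $\eps>0$, its regret over $T$ slots is $O(\log_2^{3+\delta}T)$.\footnote{All references to \cite{BLK} are to the arXiv text. We have not consulted the journal version.}

This paper proves that theorem, for the same algorithm, by a shorter and elementary argument. The difficulty is to show that the negotiation, in which each agent is Content or Discontent, spends most of its time at the optimal allocation. We give each Content agent a weight inversely proportional to the probability with which it became Content, and multiply these weights. A new draw of a mood then contributes a factor whose mean is barely above one, while disturbing a Content agent removes a factor of at least two. So the product drifts downward whenever anyone is Content. After a correction at the optimal state, Azuma's inequality converts this drift into the required count of visits.

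The proof in \cite{BLK} has eleven lemmas and imports two substantial results. The first is the theorem of Marden, Young and Pao \cite{MYP} that the stochastically stable states of the mood dynamics maximize welfare, which in turn depends on Young's resistance trees \cite{Young}. The second is a concentration bound in terms of mixing times \cite{CLLM}. Our proof has three lemmas and involves no stationary distribution, resistance tree or mixing time. The negotiation chain changes from epoch to epoch with the random utility estimates, and one potential serves for all accurate estimates. A continuity argument also replaces the calculations in \cite{BLK} for the estimator of $N$.

Several related analyses are close to \cite{BLK}. Bistritz and Leshem \cite{BL18,BL21} combined mood dynamics, epochs and a majority count for the collision model. They work with the stationary distribution and the mixing time, and \cite{BL21} gives an explicit requirement on $\eps$ in that model. Magesh and Veeravalli \cite{MV} allow non-zero rewards on collisions and also rely on \cite{MYP}. The recent study of these dynamics by Shah and Marden \cite{SM} uses resistance trees as well. Kiremitci and Sayin \cite{KS} obtain finite-time bounds directly from Hoeffding's inequality, but their agents communicate their moods.

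We keep the epoch-by-epoch accounting of \cite{BLK,BL18} and two observations from \cite{MYP}: the probabilities of becoming Content multiply to an exponential of the welfare, and a Discontent agent can disturb a Content one. Bounding occupation times by drift is classical \cite{Hajek}, and the martingale in Lemma~\ref{lem:majority} is the standard one, used for example in \cite{GO}. Our contribution is the potential of Lemma~\ref{lem:drift}, which we have not seen elsewhere.

Sections~\ref{sec:model} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:regret} contains the whole proof. Section~\ref{sec:examples}, which the proof does not use, shows that the conditions on the other parameters cannot be dropped. The appendix states the two textbook inequalities.

\section{The Resource Sharing Problem}
\label{sec:model}

Let $2\le M\le N$. An \emph{allocation} is a vector $\m=(m_1,\dots,m_N)\in\{1,\dots,M\}^N$. The \emph{load} $\ell_n(\m)$ is the number of agents on resource $m_n$, including agent $n$. The utility of agent $n$ and the welfare are
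\begin{equation}
U_n(\m)=\frac{U_{n,m_n}}{\ell_n(\m)},\qquad W(\m)=\sum_{n=1}^N U_n(\m).
\end{equation}
In slot $t$ agent $n$ observes the reward $U_n(\m^t)+\nu_n^t$. The noise variables $\nu_n^t$ are i.i.d., zero-mean, sub-Gaussian with variance proxy $b$, and independent of the agents' randomization.

As in \cite{BLK}, the entries of the matrix $U=(U_{n,m})$ are drawn once, independently, from continuous distributions on $[0,\Um]$. Almost surely they all lie in $(0,\Um)$ and $W$ has a unique maximizer $\m^*$. We fix any $U$ with these two properties. Write $W^*=W(\m^*)$ and $W^{**}=\max_{\m\ne\m^*}W(\m)$, and set
\begin{equation}
\rho=\frac{W^*-W^{**}}{2N}>0,\qquad d=\Um-\max_{n,m}U_{n,m}>0 .
\end{equation}
With $W^t$ the welfare in slot $t$, the \emph{regret} is
\begin{equation}
R=TW^*-\E\sum_{t=1}^T W^t .
\end{equation}
Constants in asymptotic notation may depend on the instance and on the parameters of the algorithm, but not on $T$ or on the epoch.

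\section{Learning the allocation with ENE}
\label{sec:alg}

The algorithm of \cite{BLK} has parameters $\eps,\alpha\in(0,1)$ and $\delta,c>0$. It runs in epochs $j=1,2,\dots$ of three phases each. Let $K_j=\lceil j^{1+\delta/3}\rceil$.

{\bf Estimation phase:} There are $M+1$ blocks of $j$ slots. In block $m\le M$ everyone uses resource $m$. In each slot of block $M+1$, each agent independently uses resource $1$ with probability $1/2$ and is otherwise idle. Let $\bar r_{n,m}$ be the average reward of agent $n$ over its active slots in block $m$ of epochs $1,\dots,j$. The agent computes
\begin{equation}
\label{eq:est}
\hat N_n=\operatorname{round}\left(-\log_2\Bigl(1-\frac{\bar r_{n,M+1}}{2\bar r_{n,1}}\Bigr)\right),
\qquad \hat U_{n,m}=\hat N_n\,\bar r_{n,m}\quad(m\le M).
\end{equation}

{\bf Negotiation phase:} There are $K_j$ blocks of $K_j$ slots, and everyone starts Discontent. In each block, agent $n$ does the following with its own independent randomization.
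\begin{enumerate}
\item It picks a resource $m$ for the whole block. If Discontent, it picks uniformly. If Content, it keeps its resource with probability $1-\eps^c$ and otherwise picks uniformly among the others.
\item It takes as its estimated utility $\hat u_n$ the number among $\hat U_{n,m}/\ell$, $1\le\ell\le\hat N_n$, closest to its average reward in the block.
\item If it was Content and both $m$ and $\hat u_n$ are as in the previous block, it stays Content. Otherwise it \emph{redraws} its mood, becoming Content with probability $\eps^{\Um-\hat u_n}$ and Discontent with the remaining probability.
\end{enumerate}

{\bf Exploitation phase:} The \emph{tail} consists of the negotiation blocks with index $k\ge(1-\alpha)K_j$. Their number $L_j$ lies between $\alpha K_j$ and $\alpha K_j+1$. For $2^j$ slots, each agent uses the resource it picked most often in the tail, with ties going to the smallest index.

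If poor estimates make one of these rules meaningless, any fixed default may be used.

In \cite{BLK} the exponent $c$ is required to satisfy $c\ge N$. This is the condition of \cite{MYP}, where utilities are normalized to $[0,1)$. On a general scale it reads $c\ge N\Um$, and we use this form. It follows from $c\ge N$ whenever $\Um\le1$. Example~\ref{ex:c} shows that the theorem is false if $c$ is not scaled with the utilities.

\section{Regret analysis by drift}
\label{sec:regret}

We first state the theorem of \cite{BLK}, with an explicit range for $\eps$, and then prove the lemmas on which it depends.

\begin{theorem}
\label{thm:main}
Let $\alpha\in(0,1)$, $\delta>0$ and $c\ge N\Um$. For every
\begin{equation}
\label{eq:eps}
0<\eps\le(8NM)^{-1/\min\{\rho,d\}},
\end{equation}
the regret of the ENE algorithm is $O(\log_2^{3+\delta}T)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:drift} and~\ref{lem:majority}, with probability $1-O(4^{-j})$ the allocation $\m^*$ is played in more than half of the tail of epoch $j$. In that case every agent $n$ exploits $m_n^*$, and the exploitation phase has no regret. Any slot costs at most $W^*$. If $J$ epochs begin within the horizon, then $2^{J-1}\le T$, so
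\[
R\le W^*\sum_{j=1}^J\Bigl((M+1)j+K_j^2+2^j\,O(4^{-j})\Bigr)
=O(J^{3+2\delta/3})=O(\log_2^{3+\delta}T).\qedhere
\]
\end{proof}

The \emph{state} after a negotiation block is $z=(\m,S)$, where $\m$ is the allocation and $S$ is the set of Content agents. Let $z^*=(\m^*,\{1,\dots,N\})$. For a matrix $u\in(0,\Um)^{N\times M}$, replace step 2 of the negotiation by $\hat u_n=u_{n,m_n}/\ell_n(\m)$. A Content agent then redraws exactly when its resource or its load changes. The states form a finite Markov chain whose transition matrix $P_u$ is continuous in $u$. The \emph{drift} of a function $f$ of the state is $\Delta f=P_Uf-f$, its expected one-step change under the true utilities.

\begin{lemma}
\label{lem:drift}
Under the hypotheses of Theorem~\ref{thm:main}, there is a function $h$ with $\Delta h(z^*)<1$ and $\Delta h(z)<-1$ for all $z\ne z^*$.
\end{lemma}

\begin{proof}
Put $x=1/(4M)$, $\lambda=x/N$ and $q_n(\m)=\eps^{\Um-U_n(\m)}$, and define
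\begin{equation}
\label{eq:V}
V(\m,S)=\prod_{n\in S}\frac{\lambda}{q_n(\m)} .
\end{equation}
The empty product is $1$. Every factor is at least $2$, since $q_n\le\eps^d\le\lambda/2$ by \eqref{eq:eps}.

\emph{The drift of $V$.} Consider a step from $z=(\m,S)$ to $z'$, and condition on the new allocation $\m'$, which determines who redraws. An agent that does not redraw keeps its factor. The agents that redraw contribute independent new factors, each with mean $q_n\cdot(\lambda/q_n)+(1-q_n)\le1+\lambda$, where $q_n=q_n(\m')$. Let $Y$ be the number of agents in $S$ that redraw. Since $(1+\lambda)^N\le e^x\le1/(1-x)$,
\begin{equation}
\label{eq:step}
\E[V(z')\mid\m']\le\frac{2^{-Y}}{1-x}\,V(z).
\end{equation}
In particular, $\Delta V(z)<1$ when $S=\emptyset$.

Now let $S\ne\emptyset$, and let $F$ be the event that some agent redraws. Outside $F$ we have $z'=z$. We claim that $\Prob(Y\ge1\mid F)\ge1/M$.
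\begin{itemize}
\item If everyone is Content, then $F=\{Y\ge1\}$. This event occurs exactly when someone moves, so its probability is $p:=1-(1-\eps^c)^N$.
\item Otherwise $\Prob(F)=1$. Take $n\in S$ and $i\notin S$, and fix the new resources of all agents except $i$. If $n$ has moved, it redraws. If not, its load takes two different values according to whether $i$ joins it. Each value has probability at least $1/M$, and at least one differs from its old load.
\end{itemize}
This proves the claim. Hence $\E[2^{-Y}\mid F]\le1-2x<(1-x)^2$, and \eqref{eq:step} gives
\begin{equation}
\label{eq:contract}
\Delta V(z)<-x\,\Prob(F)\,V(z)\qquad(S\ne\emptyset).
\end{equation}

\emph{The correction at $z^*$.} When everyone is Content, $V=\lambda^N\eps^{W(\m)-N\Um}$. Except at $z^*$, this is at least
\[
v:=\lambda^N\eps^{W^{**}-N\Um}.
\]
From $p\le N\eps^c$ and $c\ge N\Um$ we get $pv\le N\lambda^N\le1$. Define
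\begin{equation}
\label{eq:h}
h(z)=\frac{V(z)}{xpv}-\frac{\mathbf 1\{z=z^*\}}{p}.
\end{equation}
There are three cases.
\begin{enumerate}
\item Let $z=z^*$. The first term of \eqref{eq:h} has negative drift by \eqref{eq:contract}, and the chain leaves $z^*$ with probability at most $p$. So $\Delta h(z^*)<1$.
\item Let $z\ne z^*$ and $S\ne\emptyset$. Then $\Prob(F)V(z)\ge pv$: if everyone is Content this follows from $V(z)\ge v$, and otherwise the left side is at least $1$. By \eqref{eq:contract} the first term has drift below $-1$. The second term cannot increase, so $\Delta h(z)<-1$.
\item Let $S=\emptyset$. Everyone picks uniformly and redraws. Using $\eps^{-\rho}\ge8NM$ and $M\le N$,
\[
P_U(z,z^*)=\frac{\eps^{N\Um-W^*}}{M^N}
=\frac1v\Bigl(\frac{\lambda\eps^{-2\rho}}{M}\Bigr)^{N}
\ge\frac{(16N)^N}{v}\ge\frac{2}{xv}.
\]
Together with $\Delta V(z)<1$, this gives $\Delta h(z)<(1-2)/(xpv)<-1$.\qedhere
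\end{enumerate}
\end{proof}

The next lemma passes from the drift to the actual algorithm. It holds for all $\eps\in(0,1)$ and $c>0$, and the theorem uses it with $A=\{z^*\}$.

\begin{lemma}
\label{lem:majority}
Let $A$ be a set of states, and let $\sigma$ equal $1$ on $A$ and $-1$ elsewhere. Suppose that some function $h$ satisfies $\Delta h<\sigma$ at every state. Then, with probability $1-O(4^{-j})$, the state of ENE lies in $A$ in more than half of the tail blocks of epoch $j$.
\end{lemma}

\begin{proof}
There are finitely many states and $P_u$ is continuous in $u$. So there are $\gamma,\eta>0$ such that every $u$ with $\max_{n,m}|u_{n,m}-U_{n,m}|\le\eta$ has entries in $(0,\Um)$ and satisfies
\begin{equation}
\label{eq:robust}
P_uh-h\le\sigma-\gamma .
\end{equation}
Decrease $\eta$ so that, for each $n$ and $m$, the numbers $U_{n,m}/\ell$, $1\le\ell\le N$, are more than $4\eta$ apart.

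Call epoch $j$ \emph{$\eta$-accurate} if $\hat N_n=N$ and $|\hat U_{n,m}-U_{n,m}|\le\eta$ for all $n,m$, and each agent's average noise in each negotiation block of the epoch lies in $[-\eta,\eta]$. By Lemma~\ref{lem:accurate} this has probability $1-O(4^{-j})$.

Condition on all the noise and on all choices in the estimation phases. These determine $\hat U$ and whether the epoch is $\eta$-accurate, and they are independent of the randomization used in the negotiation. Assume that the epoch is $\eta$-accurate. An agent with resource $m$ and load $\ell$ then has an average reward within $2\eta$ of $\hat U_{n,m}/\ell$ and more than $2\eta$ from every other candidate. It therefore always identifies its load, and the states $z_1,z_2,\dots$ form a Markov chain with matrix $P_{\hat U}$. Extend this chain by one step beyond the last block.

Let $B=1+\max h-\min h$. The variables $D_k=h(z_{k+1})-P_{\hat U}h(z_k)$ are martingale differences with $|D_k|\le B$. By \eqref{eq:robust}, $D_k\ge h(z_{k+1})-h(z_k)+\gamma-\sigma(z_k)$. Summing over the tail,
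\[
\sum_k D_k\ge\gamma L_j-B-\sum_k\sigma(z_k).
\]
If at most half of the tail states lie in $A$, then $\sum_k\sigma(z_k)\le0$, so $\sum_kD_k\ge\gamma L_j-B$. For large $j$, Azuma's inequality \eqref{eq:azuma} bounds the conditional probability of this event by
\[
\exp\left(-\frac{(\gamma L_j-B)^2}{2B^2L_j}\right).
\]
This is $O(4^{-j})$, because $\gamma$ and $B$ are fixed and $L_j\ge\alpha j^{1+\delta/3}$.
\end{proof}

\begin{lemma}
\label{lem:accurate}
For every $\eta>0$, epoch $j$ is $\eta$-accurate with probability $1-O(4^{-j})$.
\end{lemma}

\begin{proof}
Fix an agent $n$. In a slot of block $M+1$, let $I$ indicate that it is active, and let $X$ be its reward, taken as $0$ if it is idle. The agents' shares of resource $1$ add up to one unless all are idle. By symmetry each share has mean $(1-2^{-N})/N$, so $\E X=(1-2^{-N})U_{n,1}/N$.

The estimates \eqref{eq:est} are functions of $M+2$ sample means: $\bar r_{n,1},\dots,\bar r_{n,M}$, and the means of $X$ and $I$, whose ratio is $\bar r_{n,M+1}$. Each is an average of $j(j+1)/2$ i.i.d.\ sub-Gaussian variables. Their expectations are $U_{n,m}/N$, $\E X$ and $1/2$. At these values the expression being rounded in \eqref{eq:est} is continuous and equals $N$. Hence there is $\eta'>0$ such that $\hat N_n=N$ and $\max_m|\hat U_{n,m}-U_{n,m}|\le\eta$ whenever all $M+2$ means are within $\eta'$ of their expectations.

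Apply the tail bound \eqref{eq:chernoff} to these means, for every agent, and to the $NK_j$ noise averages of the negotiation. For some $\kappa>0$, the total failure probability is at most
\[
2N(M+2)e^{-\kappa j^2}+2NK_je^{-\eta^2K_j/(2b)}=O(4^{-j}).\qedhere
\]
\end{proof}

\section{Examples}
\label{sec:examples}

Two examples with $M=2$ show that neither $c\ge N\Um$ nor $\delta>0$ can be omitted from Theorem~\ref{thm:main}, however $\eps$ is chosen. No slot has negative regret, so it suffices to examine the exploitation phase of the last complete epoch $j$, for which $2^j=\Omega(T)$.

\begin{example}
\label{ex:c}
Fix any $c\ge N$. Let $a=N(c+3)$ and $\Um=a+1$, and suppose that $U_{n,1}\in(a,a+1)$ and $U_{n,2}\in(1,2)$ for all $n$. Then $R=\Omega(T)$ for every $\eps\in(0,1)$.
\end{example}

\begin{proof}
The welfare is above $a+1$ if both resources are used, and below $a+1$ otherwise. So it is enough to show that all agents exploit the same resource with probability bounded away from zero. Put $\beta=1-2\eps^c$. If $\beta=0$, all picks in the negotiation are independent and uniform, and this probability is at least $2^{1-N}$.

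Let $\beta\ne0$. The chain $P_U$ is irreducible, since everyone can switch and become Discontent, after which any state can follow. Fix an agent. Under the stationary law $\pi$, let $y_m$ be the probability that it uses resource $m$, and $s_m$ the conditional probability that it is then Content. Put $q=\eps^{\Um-c-3}$. A redraw makes the agent Content with probability at least $q$ on resource $1$ and at most $\eps^{c+1}q$ on resource $2$. Thus $s_1\ge q$ and $s_2\le\eps^{c+1}q+(1-\eps^c)s_2$, which gives $s_2\le\eps q<s_1$. Equating the rates at which the agent leaves the two resources yields
\[
y_1(1-\beta s_1)=y_2(1-\beta s_2).
\]
Hence $y_1-y_2$ has the sign of $\beta$, and the likelier resource is the same for all agents.

Let $A$ be the set of states in which our agent uses that resource, so that $\E_\pi\sigma>0$. For a finite irreducible chain, the Poisson equation $\Delta h=\sigma-\E_\pi\sigma$ has a solution. By Lemma~\ref{lem:majority}, each agent exploits the likelier resource with probability tending to one.
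\end{proof}

Algorithm~1 of \cite{BLK} requires $\delta>0$, although the text introducing it also allows $\delta=0$. The strict inequality is needed.

\begin{example}
If $\delta=0$, then $R=\Omega(T^{1-\alpha})$ for all $\eps\in(0,1)$ and $c>0$.
\end{example}

\begin{proof}
Whatever the past, agent $1$ picks the resource other than $m_1^*$ with probability at least $\theta=\min\{\eps^c,1-\eps^c\}$. Also, one of the moves ``stay'' and ``switch'' has probability at least $1/2$ in both moods. With probability at least $\theta^22^{-L_j}$, the agent picks the wrong resource in the first two tail blocks and makes that move in all later ones. The wrong resource then wins the count. Since $L_j\le\alpha j+1$, epoch $j$ has expected regret $\Omega(2^{(1-\alpha)j})$.
\end{proof}

\section{Conclusions}

The poly-logarithmic regret of ENE follows from the one-step drift of the product \eqref{eq:V}. Because the drift inequalities are strict and finite in number, they survive small estimation errors, and Azuma's inequality completes the argument. The resulting range \eqref{eq:eps} for $\eps$ depends only on $N$, $M$, the sub-optimality gap and the margin below $\Um$. We have not tried to optimize it.

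\begin{thebibliography}{99}

\bibitem{BLK} T.~Boyarski, A.~Leshem, and V.~Krishnamurthy, ``Distributed learning in congested environments with partial information,'' arXiv:2103.15901, 2021. Journal version: \emph{Automatica}, vol.~169, art.~111817, 2024.

\bibitem{MYP} J.~R. Marden, H.~P. Young, and L.~Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \emph{SIAM Journal on Control and Optimization}, vol.~52, no.~5, pp.~2753--2770, 2014.

\bibitem{Young} H.~P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol.~61, no.~1, pp.~57--84, 1993.

\bibitem{CLLM} K.-M. Chung, H.~Lam, Z.~Liu, and M.~Mitzenmacher, ``Chernoff--Hoeffding bounds for Markov chains: Generalized and simplified,'' in \emph{Proc. STACS}, 2012, pp.~124--135.

\bibitem{BL18} I.~Bistritz and A.~Leshem, ``Distributed multi-player bandits -- a Game of Thrones approach,'' in \emph{Advances in Neural Information Processing Systems}, 2018, pp.~7222--7232.

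\bibitem{BL21} I.~Bistritz and A.~Leshem, ``Game of Thrones: Fully distributed learning for multi-player bandits,'' arXiv:1810.11162.

\bibitem{MV} A.~Magesh and V.~V. Veeravalli, ``Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions,'' arXiv:1910.09089.

\bibitem{SM} V.~Shah and J.~R. Marden, ``On the fragility of efficiency: Uncoupled learning with a deviant,'' arXiv:2610.06548, 2026.

\bibitem{KS} S.~T. Kiremitci and M.~O. Sayin, ``Decentralized optimal equilibrium learning over dynamic networks,'' arXiv:2609.17601, 2026.

\bibitem{Hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol.~14, no.~3, pp.~502--525, 1982.

\bibitem{GO} P.~W. Glynn and D.~Ormoneit, ``Hoeffding's inequality for uniformly ergodic Markov chains,'' \emph{Statistics \& Probability Letters}, vol.~56, no.~2, pp.~143--146, 2002.

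\bibitem{Wainwright} M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\end{thebibliography}

\appendix[Two concentration inequalities]

Both inequalities can be found in \cite[Ch.~2]{Wainwright}.

A variable $X$ is sub-Gaussian with variance proxy $b$ if $\E e^{s(X-\E X)}\le e^{bs^2/2}$ for all real $s$. Bounded variables are sub-Gaussian. So is any sum of two sub-Gaussian variables, and so is the product of a zero-mean sub-Gaussian variable with an independent indicator. This covers all the variables in Lemma~\ref{lem:accurate}. The average $\bar X$ of $L$ independent copies of $X$ satisfies
\begin{equation}
\label{eq:chernoff}
\Prob\bigl(|\bar X-\E X|>t\bigr)\le2\exp\left(-\frac{Lt^2}{2b}\right),\qquad t>0.
\end{equation}

Azuma's inequality states that martingale differences $D_1,\dots,D_L$ with $|D_k|\le B$ satisfy
\begin{equation}
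\label{eq:azuma}
\Prob\Bigl(\sum_{k=1}^LD_k\ge t\Bigr)\le\exp\left(-\frac{t^2}{2B^2L}\right),\qquad t>0.
\end{equation}

\end{document}
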